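# Computational Sample Complexity of Graph Neural Networks: Exact Learning Curves and Structural Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is usually trained on one graph in which few nodes are labeled, and nearby labels depend on shared features. We determine how the graph shapes the error that an efficient learner can reach. The result covers every message-passing classifier of fixed depth and width, on every sequence of bounded-degree graphs, with Gaussian features, noisy labels and a polynomially small label rate. As a function of $\log_d n$, where $n$ counts labels and $d$ is the input dimension, the error is a staircase with finitely many steps. We characterize the position and height of every step. A polynomial-time algorithm attains this curve without knowing the network. No estimator of degree $d^{c}$ in the labels, for a constant $c>0$, improves on it, even with unlimited computation on the features. The curve does not depend on the spectral gap, and overlap between neighborhoods never raises it. One fixed ReLU network needs $d^{7/2}$ labels on a high-girth expander and $d^{5/2}$ on a ring lattice of the same size and degree. Thresholds such as $d^{9/5}$, which cannot arise with identically distributed independent samples, also occur.

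## 1 Introduction

In semi-supervised node prediction, a GNN is fitted to the labels of a few nodes in a single large graph. The receptive fields of nearby nodes overlap, so theory for independent samples does not say how many labels are needed. Ghasemi & Pishro-Nik (2026) raise this problem for ReLU message passing, using Gaussian features in their constructions. They argue that overlap makes labels redundant and that the spectral gap sets the effective sample size.

For bounded width and degree, the purely statistical answer does not involve the graph: $d^{1+\varepsilon}$ labels always suffice (Remark 1). The estimator behind this fact is an exhaustive search. Even without a graph, known efficient methods can need $d^{k/2}$ samples, where $k$ depends on the target and can be arbitrarily large (Damian et al., 2024; 2025). This leaves the question that matters for training: *For a given network on a given graph, what error can an efficient learner reach with $n$ labels?*

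We answer it for all architectures at once. Labeled nodes form small clusters with overlapping receptive fields. Larger clusters are rarer, but products of their labels can expose statistics that no single label reveals. Rare clusters may give only a faint estimate of a hidden direction, which frequent clusters then amplify. We show that one inequality, Eq. (2), accounts for all of these interactions.

We make four contributions.

1. We define a subspace $U_\beta$ of the network's input directions, determined by the network, the local statistics of the graph, and $\beta=\log_d n$.
2. We prove that no low-degree estimator predicts better than an oracle that knows only $U_\beta$ (Theorem 1).
3. We give a polynomial-time algorithm that predicts as well as this oracle (Theorem 2).
4. For one input direction we obtain a closed formula. It links sample complexity to the expansion of small sets, and all of its regimes occur on every connected graph sequence (Section 4).

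The lower bound concerns low-degree estimators, a standard proxy for efficient algorithms. It is not a bound against all polynomial-time algorithms. Thresholds are determined up to factors $d^{o(1)}$.

## 2 Related Work

Most generalization theory for GNNs sets computation aside (Garg et al., 2020; Vasileiou et al., 2025). Chen et al. (2026) bound the risk of least squares under partial labeling, for linear propagation followed by a deep readout, and keep the optimization error as a separate term. Zhang et al. (2020) give efficient guarantees for one hidden layer.

**Minimax bounds for GNNs.** We take our question and our node-level risk from Ghasemi & Pishro-Nik (2026), but use none of their theorems. Their node-level lower bound of order $\sigma^2d/\log n$ cannot hold as stated. When all nodes are labeled, returning the labels has risk $\sigma^2$ for every $d$.

**Multi-index models.** The closest result is that of Damian et al. (2025), which corresponds to a graph without edges. They show that recovering the hidden subspace takes $d^{\max(1,k/2)}$ samples, where $k$ is the generative leap. Their upper bound uses tensor unfolding, and their low-degree lower bound is for detection. Diakonikolas et al. (2025) give related algorithms and statistical-query bounds. Troiani et al. (2024; 2025) use state evolution to analyze $n\asymp d$ independent samples, including inputs with several tokens.

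In these works every statistic is estimated from the same number of samples. On a graph the numbers differ by powers of $d$, so partial knowledge of a direction affects the threshold. Our lower bound also controls the prediction risk itself.

**Techniques.** Our cumulant inequality adapts Schramm & Wein (2022). Restricting the number of samples that an estimator combines follows Brennan et al. (2021). Tensor unfolding and the amplification of side information go back to Montanari & Richard (2014), and our unfolding step is a split-sample form of the statistic of Damian et al. (2025). That correlated examples can ease computation is known from learning with random walks (Bshouty et al., 2005).

## 3 Problem Formulation and Main Result

**Graphs and terminology.** Let $G=G_d$ have $N$ nodes and maximum degree at most $\Delta$. Write $B_v$ for the ball of radius $L$ around $v$. A *cluster* is a nonempty node set $c$ that is connected under the relation $B_u\cap B_v\neq\emptyset$. Its *type* $\tau$ is the isomorphism class of the graph induced on $B_c=\bigcup_{v\in c}B_v$, with $c$ marked. We put $|\tau|=|c|$.

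We let $d\to\infty$ with $N=d^{\alpha+o(1)}$. We assume that there are $d^{\alpha_\tau+o(1)}$ clusters of type $\tau$, where $\alpha_\tau=-\infty$ means that there are none. This always holds along a subsequence.

**Task setting.** The features $X_u\sim\mathcal N(0,I_d)$ are independent and all observed. An unknown matrix $W\in\mathbb R^{d\times r}$ with orthonormal columns gives projections $Z_u=W^\top X_u$. Given the features, the labels $y_v\in\{\pm1\}$ are independent, with means

$$f_W(v)=F_v\big((Z_u)_{u\in B_v}\big).$$

Each node joins the labeled set $S$ independently with probability $p=n/N$, where $n=d^{\beta+o(1)}$ and $0<\beta<\alpha$.

**Architectural scope and assumptions.** We call $F$ the *teacher*. The numbers $r,L,\Delta$ are fixed, and we assume:

- **(A1)** $F_v$ is a fixed measurable function of the rooted ball with its projections, invariant under isomorphism.
- **(A2)** $|F_v|\le1-\eta$ for some $\eta>0$.

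Assumption (A1) covers ReLU message passing of any fixed depth and width. There the columns of $W$ span the rows of the first-layer weight matrices. The radius $L$ is the depth, plus one if degrees are used for normalization. Attention, max aggregation and arbitrary updates applied to the projections are also covered. Assumption (A2) holds whenever labels are flipped with a small positive probability.

**Risk notions.** An estimator sees $G$, $X$, $S$ and the labels on $S$. Its risk is

$$\mathcal R(\hat f)=\sup_W\ \mathbb E\Big[\frac1N\sum_v\big(\hat f(v)-f_W(v)\big)^2\Big].$$

It has *degree $D$* if each $\hat f(v)$ is a polynomial of degree at most $D$ in the labels. The coefficients may depend arbitrarily on $G$, $X$, $S$ and $F$. Label propagation and kernel ridge regression have degree one. Every degree-$D$ polynomial in the features and labels is included.

For a subspace $U\subseteq\mathbb R^r$ with projector $P_U$, an oracle that knows only the directions in $U$ has risk

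$$\mathcal E(U)=\frac1N\sum_v\mathbb E\operatorname{Var}\big(F_v\mid (P_UZ_u)_{u\in B_v}\big).$$

**Moment tensors.** The expected number of fully labeled clusters of type $\tau$ is $d^{e_\tau+o(1)}$, where

$$e_\tau=e_\tau(\beta)=\alpha_\tau-|\tau|(\alpha-\beta).$$

Put $F_A=\prod_{v\in A}F_v$ and $y^A=\prod_{v\in A}y_v$. The *moment tensors* of a cluster $c$, and of its type, are

$$C=\mathbb E\big[F_A\,{:}Z_{u_1}\otimes\cdots\otimes Z_{u_k}{:}\big]\in(\mathbb R^r)^{\otimes k},\qquad \emptyset\ne A\subseteq c,\quad k\ge1,\quad u_i\in B_c. \tag{1}$$

The colons denote the Wick product, that is, the projection onto Hermite polynomials of degree $k$. Nodes may repeat.

**Costs.** A *cost* is a function $\nu:\mathbb R^r\to[0,\frac12]$ with $\nu(0)=0$ and $\nu(aw+bw')\le\max\{\nu(w),\nu(w')\}$ for all scalars $a,b$. It is *admissible at $\beta$* if

$$\nu\big(C[w_1,\dots,w_{k-1},\cdot\,]\big)\le\Big(1-e_\tau(\beta)+\sum_{i<k}\nu(w_i)\Big)_+ \tag{2}$$

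for every type $\tau$, every moment tensor $C$ of $\tau$, and all $w_i\in\mathbb R^r$.

The zero cost is admissible, and a pointwise supremum of admissible costs is admissible. Hence there is a largest one, $\nu_\beta$. Define

$$U_\beta=\{w:\nu_\beta(w)=0\}.$$

This subspace grows with $\beta$. It is therefore locally constant except at $r$ or fewer *critical* values.

**Theorem 1** (Low-Degree Minimax Lower Bound). *Assume (A1) and (A2), and let $\beta\in(0,\alpha)$ be noncritical. There is $c_0>0$ such that every estimator of degree at most $d^{c_0}$ satisfies*

$$\mathcal R(\hat f)\ge\mathcal E(U_\beta)-o(1).$$

**Proof Sketch.** We reveal the directions in $U_\beta$ and give the others random signs. Any further gain is bounded by a sum over connected diagrams whose vertices are clusters. Along a spanning tree of each diagram, the inequalities (2) telescope and leave a negative power of $d$ per vertex. Appendix B gives the proof.

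**Theorem 2** (Matching Polynomial-Time Upper Bound). *Assume (A1), let $\beta\in(0,\alpha)$ be noncritical, and let $\delta>0$. If its two integer parameters are large enough constants, the algorithm of Appendix C runs in time polynomial in $d$ and satisfies*

$$\mathcal R(\hat f)\le\mathcal E(U_\beta)+\delta+o(1).$$

*Apart from these parameters, the algorithm knows only $r$ and $L$ about the teacher.*

**Proof Sketch.** The algorithm grows a subspace of bounded dimension by contracting and unfolding empirical tensors. Whenever its current costs violate (2) by a margin, the next round lowers one of them. After boundedly many rounds they are admissible at a slightly smaller $\beta$. Appendix C gives the proof.

**Interpretation of Theorems 1 and 2.** A cost $\nu(w)<\frac12$ means that the learner holds a unit vector whose squared correlation with $Ww$ is about $d^{-\nu(w)}$. Contracting an empirical tensor with such vectors gives the signal-to-noise ratio $d^{e_\tau-1-\sum_i\nu(w_i)}$, which is Eq. (2). A direction about which nothing is known costs $\frac12$, the price of unfolding along it. The theorems say that these two operations achieve everything that a low-degree estimator can.

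**Sample-size implication.** Let $r=1$, and let $k_\tau$ be the smallest order of a nonzero moment tensor of $\tau$ (infinite if there is none). A cost is now a single number $s$. A positive $s$ is admissible exactly when $e_\tau\le1+(k_\tau-2)s$ for all $\tau$. The risk therefore falls from $\mathcal E(\{0\})$ to zero at $n=d^{\beta^\star}$, where

$$\beta^\star=\sup_{0<s\le1/2}\ \inf_\tau\Big[\alpha+\frac{1+(k_\tau-2)s-\alpha_\tau}{|\tau|}\Big]. \tag{3}$$

All thresholds below are understood to be capped at $N$.

**Remark 1** (Unlimited computation). *For every $\beta>1$, exhaustive search has arbitrarily small risk. Each $F_v$ is close in $L_2$ to a clipped polynomial of the projections. For a fixed degree, these functions have pseudo-dimension $O(d)$ as $W$ and the coefficients vary (Goldberg & Jerrum, 1995). Lemma 1 supplies $d^{\beta+o(1)}$ independent examples of each node type with $\alpha_\tau=\alpha$, and the other types are negligible. Least squares thus succeeds.*

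**Remark 2** (Overlap never hurts). *Clusters with several nodes only add constraints to (2). Hence $U_\beta$ contains the subspace obtained from isolated labels alone.*

## 4 Structural Case Studies

**The spectral gap does not determine the curve.** Take regular expanders whose girth tends to infinity (Lubotzky et al., 1988). In two copies of such a graph, replace a non-bridge edge $uv$ and its copy $u'v'$ by $uv'$ and $u'v$. The spectral gap falls from a constant to $O(1/N)$. The exponents $\alpha_\tau$ and the oracle risks do not change, so every teacher has the same learning curve on both graphs.

**Local expansion does matter.** For a node set $A$, let $\partial A$ be the set of nodes that lie in an odd number of the closed neighborhoods $N[v]$, $v\in A$.

**Proposition 1** (One Network, Different Graphs). *For each $\Delta\ge3$ there is a sum-aggregation ReLU teacher with $r=1$ such that, on every $\Delta$-regular graph,*

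$$k_\tau=\min_{\emptyset\ne A\subseteq c}k(A),\qquad k(A)=\begin{cases}|\partial A|,&\partial A\neq\emptyset,\\2,&\partial A=\emptyset,\end{cases}$$

*where $c$ has type $\tau$. For $\alpha>1$, its threshold is $d^{(\Delta+1)/2}$ if the girth tends to infinity. On the ring lattice of even degree $\Delta$, its threshold is $\min\{d^{(\Delta+1)/2},\sqrt{dN}\}$.*

The ring lattice joins each node of a cycle to its $\Delta$ nearest nodes. The values in the abstract correspond to $\Delta=6$ and $N=d^{4+o(1)}$.

**Every regime occurs on every graph.** Eq. (3) cannot be simplified by restricting the cluster size or the value of $s$.

**Proposition 2** (Universality). *Let the graphs be connected, and let $k_1\ge\dots\ge k_m\ge1$ be integers. Some teacher with $r=1$ and $L=3m$ has threshold*

$$\max_{0\le s\le1/2}\ \min_{j\le m}\ N^{1-1/j}\,d^{(1+(k_j-2)s)/j}.$$

A constant sequence gives $d^{\max(1,k_1/2)}$, so overlap brings no benefit. Taking $k_m=2$ and the other entries large gives $N^{1-1/m}d^{1/m}$, so learning waits for clusters of $m$ labels.

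For $(k_1,k_2)=(4,1)$ and $N=d^3$, isolated labels alone need $n=d^2$, and pairs alone also need $n=d^2$. Together they need only $d^{9/5}$. At that point $d^{3/5}$ pairs give squared correlation $d^{-2/5}$, which is just enough for the isolated labels to amplify.

## 5 Conclusion

On bounded-degree graphs with scarce labels, the graph shapes sample complexity through computation. Its effect is captured by the frequencies of small clusters and by the inequality (2), for every fixed architecture. The main cases left open are growing degrees, a constant fraction of labeled nodes, and the behavior at the critical exponents.

## A Probabilistic Tools

Constants may depend on all fixed parameters, but not on $d$ or $W$.

**Hermite polynomials.** For $H={:}X_{u_1}\otimes\cdots\otimes X_{u_k}{:}$, any fixed tensor $M$, and $C$ as in (1),

$$\mathbb E\langle H,M\rangle^2\le k!\,\|M\|_F^2,\qquad \mathbb E[y^AH]=W^{\otimes k}C. \tag{4}$$

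For standard Gaussians $z,z'$ with correlation $t$, the orthonormal Hermite polynomials satisfy $\mathbb E\,h_i(z)h_j(z')=\mathbf 1\{i=j\}\,t^i$ (Mehler's formula). A Gaussian polynomial $P$ of degree $k$ satisfies $\|P\|_{L_q}\le(q-1)^{k/2}\|P\|_{L_2}$ for $q\ge2$ (hypercontractivity). The same holds for vector-valued $P$ with the Euclidean norm.

**Cumulants.** The joint cumulant is

$$\kappa(\xi_0,\dots,\xi_s)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{i\in I}\xi_i,$$

where $\pi$ ranges over partitions of $\{0,\dots,s\}$. It vanishes if the variables split into two independent groups. Moreover,

$$\mathbb E[\xi_0\xi_1\cdots\xi_s]=\sum_{I\subseteq\{1,\dots,s\}}\kappa\big(\xi_0,(\xi_i)_{i\in I}\big)\ \mathbb E\prod_{i\in\{1,\dots,s\}\setminus I}\xi_i. \tag{5}$$

**Matrix sums** (Tropp, 2016, Theorem I). Let $M_i$ be independent centered $d_1\times d_2$ matrices, and put $b=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then

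$$\Big(\mathbb E\big\|\textstyle\sum_i M_i\big\|^2\Big)^{1/2}\le\sqrt{b\,\sigma^2}+b\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2}, \tag{6}$$

where $\sigma^2=\max\{\|\sum_i\mathbb EM_iM_i^\top\|,\|\sum_i\mathbb EM_i^\top M_i\|\}$.

**Components.** A *component* is a maximal cluster contained in $S$. Distinct components have disjoint sets $B_c$, so their data are independent given $S$ and $W$. Call $v$ *free* if $B_v$ meets no $B_u$ with $u\in S$. Put $J=\lfloor\alpha/(\alpha-\beta)\rfloor$.

**Lemma 1.** *Each node is free with probability $1-O(p)$. With probability $1-o(1)$, all components have at most $J$ nodes, and each type with $e_\tau>0$ occurs as a component $d^{e_\tau+o(1)}$ times.*

*Proof.* Each ball meets $O(1)$ others, which gives the first claim. The expected number of fully labeled clusters of size $J+1$ is $O(Np^{J+1})=o(1)$. A cluster of type $\tau$ is a component with probability $(1-o(1))p^{|\tau|}$, and this event is independent of all but $O(1)$ of the others. The variance of the count is thus at most a constant times its mean. Apply Chebyshev's inequality to each of the finitely many types with $e_\tau>0$. $\square$

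## B Low-Degree Lower Bound (Proof of Theorem 1)

**Step 1: The prior.** Choose $\gamma\in(0,1)$ with $\beta+\gamma<\alpha$ and $U_{\beta+\gamma}=U_\beta$, and put $\nu=\nu_{\beta+\gamma}$. The sets $\{\nu\le t\}$ are nested subspaces. After rotating $\mathbb R^r$, we may assume that each is spanned by coordinate vectors.

Let $\nu_i$ be the cost of the $i$th coordinate vector. Any vector with a nonzero $i$th coordinate then costs at least $\nu_i$. Call $i$ *hidden* if $\nu_i>0$, and put $q_i=d^{-\nu_i}\in[d^{-1/2},1]$. If no index is hidden, then $\mathcal E(U_\beta)=0$ and there is nothing to prove.

Give the $r$ columns of $W$ disjoint supports of size $d_0=\lfloor d/r\rfloor$. On their supports, hidden columns have independent uniform entries $\pm d_0^{-1/2}$. The other columns are fixed unit vectors. Then $W^\top W=I$, and it suffices to bound the risk averaged over this prior.

For two draws $W,W'$, let $t_i$ be the inner product of their $i$th columns. Mehler's formula gives

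$$\mathbb E_X\big[F_A(XW)F_A(XW')\big]=\sum_a\lambda_{A,a}\,t^a,\qquad\lambda_{A,a}\ge0,\quad\sum_a\lambda_{A,a}\le1. \tag{7}$$

Here $a$ ranges over multi-indices on the hidden indices. The number $\lambda_{A,a}$ is the sum of the squared Hermite coefficients of $F_A$ that have total degree $a_i$ in each hidden coordinate $i$. Put

$$m_a=\sum_{|c|\le J}p^{|c|}\sum_{\emptyset\ne A\subseteq c}\lambda_{A,a},$$

where the outer sum is over all clusters. Note that $\sum_am_a=O(n)$.

Suppose that $a_i\ge1$ and that $\lambda_{A,a}>0$ for a subset $A$ of a cluster of type $\tau$. Then a moment tensor of $\tau$ has a nonzero entry whose hidden indices are counted by $a$. We may order its modes so that the last index is $i$. Indices that are not hidden cost nothing, and $\nu_i>0$. So (2) at $\beta+\gamma$ gives

$$\nu_i\le1-e_\tau(\beta)-\gamma+\sum_ja_j\nu_j-\nu_i.$$

There are finitely many types of size at most $J$. With $\theta=d^{-\gamma/2}$ and $d$ large, it follows that

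$$m_a\le\theta\,d\,q_i^2/q^a\qquad\text{whenever }a_i\ge1. \tag{8}$$

**Step 2: Reduction to cumulants.** Fix $X$, a set $S$ whose components have size at most $J$, and a free node $v$. Write $f=f_W(v)$. For a component $c$, let $Y_c=(y^A)_{\emptyset\ne A\subseteq c}$.

Given $W$, these vectors are independent, with means $\mu_c=(F_A)_{A}$. By (A2), the law of the labels on $c$ dominates $\eta^J$ times the uniform law. Hence $\operatorname{Cov}(Y_c\mid W)\succeq\eta^JI$.

A degree-$D$ estimator has the form $\hat f(v)=P((Y_c)_c)$. Here $P$ is affine in each $Y_c$, and each of its monomials involves at most $D$ components. For a set $I$ of components, let $b_I=\mathbb E_W\,\partial_IP(\mu)$ be the mean of the tensor of mixed derivatives in $(Y_c)_{c\in I}$.

The terms of the Taylor expansion of $P$ at $\mu$ are orthogonal given $W$. By Jensen's inequality,

$$\mathbb E\,\hat f(v)^2\ge\sum_I\eta^{J|I|}\|b_I\|_F^2.$$

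Let $\kappa_I$ be the tensor with entries $\kappa\big(f,(F_{A_c})_{c\in I}\big)$, where the cumulants are taken over $W$. By (5), $\mathbb E[f\hat f(v)]=\mathbb E[fP(\mu)]=\sum_I\langle\kappa_I,b_I\rangle$. Since $b_I=0$ for $|I|>D$, completing squares gives

$$\mathbb E\big(\hat f(v)-f\big)^2\ge\operatorname{Var}_W(f)-\sum_{1\le|I|\le D}\eta^{-J|I|}\|\kappa_I\|_F^2. \tag{9}$$

By (7), $\mathbb E_X\operatorname{Var}_W(f)\ge\mathbb EF_v^2-\lambda_{\{v\},0}-O(d^{-1/2})$. The average of the right side over $v$ is $\mathcal E(U_\beta)-o(1)$.

By Lemma 1, the pairs $(S,v)$ that we excluded have probability $o(1)$, and their loss is nonnegative. It remains to show that the sum in (9) has expectation $o(1)$.

**Step 3: Averaging over features.** Consider components $c_1,\dots,c_s$ with subsets $A_j\subseteq c_j$, and put $A_0=\{v\}$. By the definition of the cumulant,

$$\kappa(F_{A_0},\dots,F_{A_s})=\int\prod_{j=0}^sF_{A_j}(XW^j)\ d\rho(W^0,\dots,W^s).$$

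The signed measure $\rho$ combines one law for each partition $\pi$. Under that law, the $W^j$ are prior draws that agree within the parts of $\pi$ and are independent across parts. The absolute values of the coefficients sum to at most $(s+1)^{2(s+1)}$.

The factors depend on disjoint sets of features. So (7) gives

$$\mathbb E_X\kappa^2=\sum_{a^0,\dots,a^s}\Xi(a^0,\dots,a^s)\prod_{j=0}^s\lambda_{A_j,a^j},\qquad \Xi=\iint\prod_{j=0}^st(W^j,W'^j)^{a^j}\,d\rho\,d\rho'.$$

Give vertex $j$ exactly $a^j_i$ *legs* of *color* $i$, and let $\ell$ be the total number of legs. Expanding the inner products gives

$$\Xi=d_0^{-\ell}\sum\kappa(\chi_0,\dots,\chi_s)^2\ge0. \tag{10}$$

The sum assigns to each leg a coordinate in the support of the column of its color. The variable $\chi_j$ is the product of the signs of $W$ at the coordinates assigned to the legs of $j$.

Disjoint clusters $c_1,\dots,c_s$ are all components with probability at most $\prod_jp^{|c_j|}$. Hence the terms of (9) with $|I|=s$ have expectation at most $\eta^{-Js}\Sigma_s$, where

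$$\Sigma_s=\sum_{a^0,\dots,a^s}\Xi(a^0,\dots,a^s)\,\lambda_{A_0,a^0}\prod_{j=1}^sm_{a^j}.$$

Put $M=2\lceil\alpha\rceil+4$. We split this sum at $\ell=Ms$.

**Step 4: Diagrams with $\ell\le Ms$.** An assignment in (10) partitions the legs into *blocks* that share a coordinate, and hence a color. Its cumulant vanishes unless every block has at least two legs and the blocks connect all the vertices. Call such a partition *valid*. Each partition arises from at most $d_0^{\#\text{blocks}}$ assignments. Writing $h$ for the size of a block, we get

$$\Xi\le(s+1)^{4(s+1)}(2r)^{\ell}\sum_{\text{valid}}\ \prod_{\text{blocks}}d^{1-h}.$$

We claim that every valid partition satisfies

$$\prod_{j=1}^sm_{a^j}\prod_{\text{blocks}}d^{1-h}\le\theta^s. \tag{11}$$

Explore the incidence graph of vertices and blocks, starting from vertex $0$. Each vertex $j\ge1$ is first reached through one of its legs, which we call its *entry leg*. Each block is first reached through a leg that is not an entry leg.

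Apply (8) to vertex $j$, with $i$ the color of its entry leg. This bounds $m_{a^j}$ by a product of three kinds of factors: $\theta$, a factor $dq_i$ for the entry leg, and a factor $1/q_{i'}$ for every other leg of color $i'$. Charge the factor $1/q_{i'}\ge1$ to each leg of vertex $0$ as well.

Now collect the factors by block. Consider a block of color $i$ with $b$ entry legs and $g=h-b\ge1$ other legs. It contributes

$$d^{1-h}(dq_i)^bq_i^{-g}=d\,q_i^b\,(dq_i)^{-g}.$$

If $g=1$, then $b\ge1$ and this equals $q_i^{b-1}\le1$. If $g\ge2$, it is at most $1/(dq_i^2)\le1$, because $\nu_i\le\frac12$. This proves (11).

There are at most $(Ms+1)^{r(s+1)}$ choices of multi-indices and at most $(Ms)^{Ms}$ partitions. So these terms contribute at most $((2s)^{C_1}\theta)^s$ to $\Sigma_s$, for a constant $C_1$.

**Step 5: Diagrams with $\ell>Ms$.** The integrand defining $\Xi$ is now at most $\max_{i,j}|t_i(W^j,W'^j)|^{Ms}$ in absolute value, with the maximum over hidden $i$. Under each of the product laws in $\rho\otimes\rho'$, every such inner product is an average of $d_0$ independent signs. Khintchine's inequality gives

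$$\Xi\le(s+1)^{4(s+1)}\,r(s+1)\,(Ms/d_0)^{Ms/2}.$$

The remaining factors in $\Sigma_s$ sum to at most $O(n)^s$. By the choice of $M$, these terms contribute at most $((2s)^{C_2}/d)^s$.

**Step 6: Conclusion.** The sum in (9) has expectation at most $\sum_{s=1}^D((2D)^{C_3}\theta)^s$, for a constant $C_3$. This is $o(1)$ when $D\le d^{\gamma/(4C_3)}$. $\square$

## C Polynomial-Time Upper Bound (Proof of Theorem 2)

**The algorithm.** Its parameters are a degree $K$ and a number of rounds $R$. For each type of size at most $J$, identify its components by fixed isomorphisms and split them evenly into $2R+1$ batches. Ignore types with too few components to do so. Start with $\mathcal H=\{0\}\subseteq\mathbb R^d$.

In each round, do the following for every type, every nonempty $A\subseteq c$, all $1\le j\le k\le K$, and all $u_1,\dots,u_k\in B_c$.

1. Average $y^A\,{:}X_{u_1}\otimes\cdots\otimes X_{u_k}{:}$ over each of the round's two batches.
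2. Restrict the first $k-j$ modes to an orthonormal basis of $\mathcal H$, as it stood at the start of the round. Reshape the two results into matrices $\hat T_1,\hat T_2$ whose rows are indexed by the last mode.
3. If $j=1$, add the columns of $\hat T_1$ to $\mathcal H$. If $j\ge2$, add the $2r$ eigenvectors of $\hat T_1\hat T_2^\top+\hat T_2\hat T_1^\top$ with the largest absolute eigenvalues.

After $R$ rounds, project all features onto $\mathcal H$. For each type of single node, use the last batch to estimate the Hermite coefficients of the label up to degree $K$ in the projected features. Predict with the resulting polynomial, clipped to $[-1,1]$. Predict zero for ignored types.

The dimension of $\mathcal H$ is bounded independently of $d$, so the running time is polynomial. We condition on a set $S$ for which the high-probability event of Lemma 1 holds.

**Lemma 2** (Unfolding). *Condition on the earlier rounds. Let $j\ge2$, let the batch size be $m\ge d$, and put $T=\mathbb E\hat T_1$. Let $\hat P$ project onto the $2r$ added eigenvectors. With probability $1-o(1)$,*

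$$\|(I-\hat P)T\|^2\le d^{j/2+o(1)}/m.$$

*Proof.* Write $\lesssim$ for inequality up to a factor $d^{o(1)}$. Each error $E_i=\hat T_i-T$ averages $m$ independent centered matrices $\xi$. By (4), these satisfy $\mathbb E\langle\xi,M\rangle^2\le k!\|M\|_F^2$. For a fixed matrix $Q$, it follows that

$$\|\mathbb E\,\xi QQ^\top\xi^\top\|\lesssim\|Q\|_F^2,\qquad\|\mathbb E\,Q^\top\xi^\top\xi Q\|\lesssim d\|Q\|^2.$$

Since $|y^A|=1$, hypercontractivity bounds the expected maximum of $\|\xi Q\|_F^2$ over a batch by $d^{1+o(1)}\|Q\|_F^2$. Using (6) and $m\ge d$, we obtain

$$\mathbb E\|E_iQ\|^2\lesssim\big(\|Q\|_F^2+d\|Q\|^2\big)/m.$$

Let $\Pi$ project onto the row space of $T$, which has dimension at most $r$ by (4). Put $\omega=d^{j/2}/m$. We apply the last bound with three choices of $Q$, followed by Markov's inequality.

- The choice $Q=\Pi$ gives $\|E_i\Pi\|^2\lesssim d/m\le\omega$.
- The choice $Q=I$ gives $\|E_2\|^2\lesssim d^{j-1}/m$.
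- The matrix $Q=(I-\Pi)E_2^\top$ is independent of $E_1$ and has rank at most $d$. This choice gives $\|E_1(I-\Pi)E_2^\top\|\lesssim\omega$.

Now

$$\hat T_1\hat T_2^\top=(T+E_1\Pi)(T+E_2\Pi)^\top+E_1(I-\Pi)E_2^\top.$$

After symmetrization, the first term has rank at most $2r$. Every unit vector $z$ with $\hat Pz=0$ therefore satisfies $|z^\top\hat T_1\hat T_2^\top z|\lesssim\omega$. The same identity then gives $\|T^\top z\|^2\lesssim\sqrt\omega\,\|T^\top z\|+\omega$. Hence $\|T^\top z\|^2\lesssim\omega$. $\square$

**Step 1: A finite derivation.** Choose $\varepsilon\in(0,\beta/2)$ with $U_{\beta-2\varepsilon}=U_\beta$, and write $e_\tau=e_\tau(\beta)$. We construct a deterministic sequence of costs, starting with $\nu=\frac12$ on all nonzero vectors.

Suppose that some $w=C[w_1,\dots,w_{k-1},\cdot\,]$, with $C$ a moment tensor of $\tau$, satisfies

$$\nu(w)>(1-e_\tau+2\varepsilon+\sigma)_+,\qquad\text{where }\sigma=\sum_{i<k}\nu(w_i). \tag{12}$$

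Put $s=(1-e_\tau+\varepsilon+\sigma)_+$. Define the next cost by adjoining $w$ to the subspace $\{\nu\le t\}$ for every $t\ge s$.

If $s=0$, the dimension of $\{\nu=0\}$ increases. Otherwise $\int_0^{1/2}\dim\{\nu\le t\}\,dt$ increases by at least $\varepsilon$. So the process stops within $r+r/(2\varepsilon)$ steps.

Since $e_\tau-2\varepsilon\ge e_\tau(\beta-2\varepsilon)$, the final cost is admissible at $\beta-2\varepsilon$. It is therefore at most $\nu_{\beta-2\varepsilon}$, so it vanishes on $U_\beta$. Take $R$ at least the number of steps, and $K$ at least the order of every tensor used.

**Step 2: The algorithm follows the derivation.** Say that $w$ is *available at cost $s$* if, with probability $1-o(1)$, some $g\in\mathcal H$ satisfies

$$W^\top g=w+o(1),\qquad\|g-WW^\top g\|=o(d^{s/2}).$$

In that case $\|g\|=O(d^{s/2})$. The vectors available at a given cost form a subspace, which grows with the cost and with $\mathcal H$.

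We claim that after each round, every $w$ with $\nu(w)<\frac12$ is available at cost $\nu(w)$, where $\nu$ is the cost after the corresponding step. This is trivial at the start. For the induction, it suffices to show that the vector $w$ in (12) becomes available at cost $s$.

Since $\nu(w)\le\frac12$, inequality (12) gives

$$\sigma-e_\tau<-\tfrac12-2\varepsilon. \tag{13}$$

In particular $e_\tau>0$, so the batches of type $\tau$ have size $m=d^{e_\tau+o(1)}$.

Reorder the modes so that $w_1,\dots,w_{k-j}$ cost less than $\frac12$ and the other $j-1$ arguments cost $\frac12$. Let $g_1,\dots,g_{k-j}$ witness the availability of the first group. They depend only on $W$ and on earlier rounds, so they are independent of the current batches.

*Case $j=1$.* The vector $g=\hat T_1(g_1\otimes\cdots\otimes g_{k-1})$ lies in the new $\mathcal H$. By (4), its conditional mean is

$$W\,C[W^\top g_1,\dots,W^\top g_{k-1},\cdot\,]=W(w+o(1)).$$

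Its conditional variance in each unit direction is at most $k!\prod_i\|g_i\|^2/m\le d^{\sigma-e_\tau+o(1)}$. By (13) and Markov's inequality, its error along the $r$ columns of $W$ is $o(1)$. Its total squared error is at most $d^{1+\sigma-e_\tau+o(1)}=o(d^s)$. Thus $w$ is available at cost $s$.

*Case $j\ge2$.* Here $\sigma\ge(j-1)/2$. So (13) gives $e_\tau>j/2\ge1$, and Lemma 2 applies. Put

$$z=g_1\otimes\cdots\otimes g_{k-j}\otimes Ww_{k-j+1}\otimes\cdots\otimes Ww_{k-1}.$$

Then $Tz=Ww+o(1)$ and $\|z\|^2=O(d^{\sigma-(j-1)/2})$. Lemma 2 and (13) give

$$\|(I-\hat P)Tz\|^2\le d^{1/2+\sigma-e_\tau+o(1)}=o(1).$$

Hence $g=\hat PTz$ makes $w$ available at cost $0$, and so at cost $s$.

This completes the induction. At the end, $\mathcal H$ contains a vector $Ww+o(1)$ for each $w$ in a basis of $U_\beta$, with probability $1-o(1)$.

**Step 3: Prediction.** Nodes that are not free, and nodes whose type has $\alpha_\tau<\alpha$, form an expected fraction $o(1)$ of the graph. Clipping bounds their loss, as well as the loss on all failure events.

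Consider any other node $v$. Its features are independent of the trained predictor. The last batch of its type has size $d^{\beta+o(1)}$, so each of the $O(1)$ estimated coefficients has variance $o(1)$. The loss at $v$ is therefore at most $o(1)$ plus the error of the best degree-$K$ polynomial in the features projected onto $\mathcal H$.

Increase $K$ so that, for each node type, some degree-$K$ polynomial in $(P_{U_\beta}Z_u)_{u\in B_v}$ approximates the conditional mean of $F_v$ with squared $L_2$ error at most $\delta$. Replace the exact directions in this polynomial by the vectors from Step 2. This changes it by $o(1)$ in $L_2$, and makes it a polynomial in the projected features.

Averaging over $v$ bounds the risk by $\mathcal E(U_\beta)+\delta+o(1)$. All estimates were uniform in $W$. $\square$

## D Proofs for the Case Studies

### D.1 Proof of Proposition 1

**Step 1: The network.** For $1\le i\le\Delta^2+1$, let $\varphi_i$ be an odd, continuous, piecewise linear function bounded by $\frac12$. On the positive axis, let it be positive on the *bin* $(i,i+1)$ and zero elsewhere. Define the associative operation

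$$a\boxplus b=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(ab)\min\{|a|,|b|\},$$

and set

$$s_i(v)=\sum_{u\in N[v]}\varphi_i(Z_u),\qquad F_v=\sum_{|I|=\Delta+1}\ \mathop{\boxplus}_{i\in I}s_i(v).$$

This is a ReLU network with one sum aggregation.

The term for $I$ is nonzero only if the $\Delta+1$ values $|Z_u|$ occupy all the bins in $I$, and so lie one in each. Hence $|F_v|\le\frac12$ and

$$F_v=\psi_v\prod_{u\in N[v]}\operatorname{sign}(Z_u).$$

Here $\psi_v\ge0$ depends only on the absolute values, and it is positive exactly when they lie in distinct bins.

**Step 2: The orders.** Greedy coloring with $\Delta^2+1$ colors gives distinct colors to nodes within distance two. So $\prod_{v\in A}\psi_v>0$ with positive probability.

The function $F_A$ is odd in each $Z_u$ with $u\in\partial A$, and $\mathbb E[F_A\prod_{u\in\partial A}Z_u]>0$. If $\partial A\neq\emptyset$, its lowest Hermite degree is therefore $|\partial A|$.

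If $\partial A=\emptyset$, then $F_A$ is nonnegative and even in every variable. For $u\in A$ we have $|Z_u|>1$ on its support, so $\mathbb E[F_A(Z_u^2-1)]>0$. Its lowest positive degree is therefore $2$.

**Step 3: The thresholds.** If the girth tends to infinity, every cluster of bounded size eventually lies in a tree-like region. A single node has $|\partial A|=\Delta+1$. For $|A|\ge2$, the subtree spanned by $A$ has at least two leaves. Each leaf lies in $A$ and has $\Delta-1$ neighbors that are covered only once. Hence $|\partial A|\ge2\Delta-2\ge\Delta+1$.

On the ring lattice, the leftmost and rightmost covered nodes are covered once, so $|\partial A|\ge2$. Two consecutive nodes give equality.

In both cases $k_\tau\ge2$ for all types, so the supremum in (3) is attained at $s=\frac12$. Substituting gives the stated thresholds. $\square$

### D.2 Proof of Proposition 2

**Step 1: A randomized teacher.** We use XOR secret sharing. Choose functions $\psi_j:\mathbb R\to[-1,1]$ whose Hermite expansions start exactly at degree $k_j$. They exist because the Hermite polynomials are linearly independent on $[0,1]$.

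Give each node $u$ an independent uniform *tag*, consisting of:

- a flag saying whether $u$ is a dealer;
- a size $j_u\in\{1,\dots,m\}$;
- a role in $\{0,\dots,m\}$;
- $m-1$ signs.

Also give it a *secret* sign whose mean, given the tag and $Z_u$, is $\psi_{j_u}(Z_u)$.

A dealer $u$ is *active* if no other dealer lies within distance $2m$, and each of the roles $1,\dots,j_u$ is held by exactly one node within distance $m$. These $j_u$ nodes form its *group*. Distinct groups are disjoint.

The first $j_u-1$ members of a group output $\frac12$ times the dealer's first $j_u-1$ signs, one each. The last member outputs $\frac12$ times the product of those signs and the dealer's secret. All other nodes output zero. This rule has radius $3m$.

**Step 2: The orders.** Averaging over the tag signs makes $F_A$ vanish unless $A$ is a union of groups. Hence $\mathbb E[F_A\mid Z]$ is a nonnegative combination of products $\prod_i\psi_{j_i}(Z_{u_i})$, with distinct $u_i$ and $\sum_ij_i=|A|$. Its lowest Hermite degree is thus at least $k_{\min(|A|,m)}$.

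Suppose that $A$ induces a connected subgraph on $j\le m$ nodes, and let $u\in A$. With positive probability, $A$ is the group of $u$. No other product contributes to the coefficient of $h_{k_j}(Z_u)$, because every $\psi_i$ has mean zero. So the lowest degree is exactly $k_j$. Since $G$ is connected, there are at least $N/m$ such sets, and one of their types has $\alpha_\tau=\alpha$.

**Step 3: Removing the randomness.** We use the theorem of Dvoretzky et al. (1951). Let $\mu_0,\dots,\mu_k$ be finite atomless signed measures on $\mathbb R$, and let $\pi_t(z)$ be measurable probability weights on a finite set of values $t$. Then there is a measurable partition $(D_t)$ with $\mu_i(D_t)=\int\pi_t\,d\mu_i$ for all $i$ and $t$.

Apply it with $d\mu_i=z^ie^{-z^2/2}dz$ for $0\le i\le k_1$, and with $\pi$ the law of the tag and secret given $Z_u=z$. This replaces the tag and secret by a deterministic function of $Z_u$. By independence across nodes, no Hermite coefficient of degree at most $k_1$ of any $F_A$ changes.

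The resulting teacher satisfies (A1) and (A2). Substituting the orders from Step 2 into (3) gives the stated threshold. $\square$
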